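# The Computational Rate of Sparse Maximum Score Estimation: A Polynomial-Time Algorithm with a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The 0–1 loss gives robust estimates in high-dimensional binary regression, but its global minimizer is hard to compute. This study asks how much accuracy is lost by computing efficiently. It treats sparse linear Bayes rules without an intercept, under a two-parameter family of noise conditions that includes those of Manski, Tsybakov and Massart. An explicit sample size $N(s,\theta)$ is derived for sparsity $s$ and accuracy $\theta$. Given the sparsity and model constants, a polynomial-time algorithm attains it, up to logarithms and an arbitrarily small power of $s/\theta$, for regular designs such as isotropic log-concave ones. A matching lower bound is proved for statistical query algorithms and low-degree tests, with Gaussian covariates, dimension at least $s^3$, and small $\theta$ no less than an inverse power of $s$. In Manski's model with error density bounded below near zero, the cube-root rate $(s/n)^{1/3}$ becomes $\min\{(s/n)^{2/7},(s^{3/2}/n)^{1/3}\}$. The same construction shows directly that the forward and backward stagewise (Fabs) algorithm can miss the global minimizer of the penalized smoothed 0–1 loss until more than $n$ variables have entered.

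**Keywords:** Nonconvex loss; Maximum score; Smoothed 0–1 loss; Forward and backward stagewise; Statistical–computational gap

## 1. Introduction

Nonconvex loss functions are attractive in high-dimensional regression because they need few modeling assumptions. For covariates $X_i\in\mathbb R^p$ and responses $y_i\in\{-1,1\}$, a leading example is

$$\min_\beta\Big\{L(\beta)+\lambda\sum_{l=1}^p w_l|\beta_l|\Big\},\qquad L(\beta)=\frac1n\sum_{i=1}^n S(-y_iX_i^\top\beta),\tag{1}$$

where $S(t)=1/(1+e^{-t})$. This is a smoothed and penalized form of the maximum score estimator (Manski, 1975; Horowitz, 1992). Shi et al. (2018) propose the Fabs algorithm for such problems. Their theory concerns stationary points, and their Remark 2 leaves open whether a global optimizer is found. The underlying question is whether a computable estimate can be as accurate as the global optimizer and, if not, how accurate it can be.

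Global optimization of the 0–1 loss is well understood. It gives the cube-root rate in Manski's model (Kim and Pollard, 1990) and fast rates under margin conditions (Tsybakov, 2004; Massart and Nédélec, 2006). Sparse versions are studied by Chen and Lee (2018) and Mukherjee et al. (2021), and rely on combinatorial search. Feng et al. (2022) obtain optimal rates with a path-following algorithm, assuming smoothness and restricted strong convexity.

Less is known about efficient methods without smoothness. Consider Tsybakov's condition with exponent $\alpha$ and target accuracy $\theta$. Diakonikolas et al. (2020c) give a polynomial-time method that uses $(p/\theta)^{O(1+1/\alpha)}$ observations. Zhang and Li (2021) obtain sharper bounds for $\alpha>1$, and also treat a pointwise margin condition. Li and Zhang (2024) reach $\alpha>1/2$ through stationary points of the smoothed loss, using about $p\theta^{-(4\alpha+8)/(2\alpha-1)}$ observations. These upper bounds come without matching computational lower bounds. A related gap, for random label noise with a geometric margin, is established by Diakonikolas et al. (2023).

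In this article, we determine the joint dependence on sparsity and accuracy. Let $\eta(X)=E(y\mid X)$, and let $\beta^*$ be a unit vector with at most $s$ nonzero entries. Fix exponents $a,\gamma\ge0$ and constants $c_0,C_0>0$. We assume the following.

**(C1)** For all orthonormal $u,v$, the pair $(X^\top u,X^\top v)$ has a density that is at most $C_0e^{-(|t|+|z|)/C_0}$ at every $(t,z)$, and at least $1/C_0$ on $[-1/C_0,1/C_0]^2$.

**(C2)** $\eta(X)X^\top\beta^*\ge0$, and for every $t\in(0,1)$,
$$P\big\{|\eta(X)|<c_0\,t^a\min(|X^\top\beta^*|,1)^\gamma\big\}\le t .$$

Isotropic log-concave designs satisfy (C1) (Lovász and Vempala, 2007). In (C2), $\gamma$ controls how the signal fades near the decision boundary, and $a$ controls how often it is weaker still. Define

$$N_0=s\,\theta^{-(1+2a+2\gamma)},\qquad N(s,\theta)=N_0\cdot\min\Big\{\theta^{-\frac{(a+\gamma)(1+2a)}{2-a}},\ s^{\frac12+a},\ s\Big\},\tag{2}$$

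where the first term of the minimum is omitted if $a\ge2$.

Exhaustive search estimates $\beta^*$ within $\theta$ from $N_0$ observations, up to logarithms (Remark 2). We show that $N(s,\theta)$ observations suffice in polynomial time, up to logarithms and a factor $(s/\theta)^\delta$ for any $\delta>0$. We also show that $s^{-\delta}N(s,\theta)$ do not suffice for efficient statistical query algorithms, when $p\ge s^3$ and $\theta$ is small but at least an inverse power of $s$. Table 1 lists special cases. Its second and third rows have the same rate under exhaustive search and different computational rates.

**Table 1.** Sample sizes for estimation error $\theta$.

| Noise condition | $(a,\gamma)$ | $N_0$ | $N(s,\theta)$ |
|---|---|---|---|
| Massart | $(0,0)$ | $s\theta^{-1}$ | $s\theta^{-1}$ |
| Manski | $(0,1)$ | $s\theta^{-3}$ | $\min\{s\theta^{-7/2},\,s^{3/2}\theta^{-3}\}$ |
| Tsybakov, $\alpha=1$ | $(1,0)$ | $s\theta^{-3}$ | $\min\{s\theta^{-6},\,s^2\theta^{-3}\}$ |
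| Tsybakov, $\alpha=1/2$ | $(2,0)$ | $s\theta^{-5}$ | $s^2\theta^{-5}$ |

Section 2 recalls Fabs. Section 3 develops the new algorithm and states both bounds. Sections 4 and 5 apply them to maximum score estimation and to problem (1). Section 6 discusses limitations.

## 2. The Fabs algorithm

Fabs is a gradient-based version of the BLasso of Zhao and Yu (2007). It starts at zero and changes one coordinate $l$ at a time by $\varepsilon/w_l$. It first tries to shrink an active coordinate, and accepts this backward step if the penalized objective decreases. Otherwise it moves against the gradient in the coordinate

$$\arg\max_l|\nabla_lL(\beta)|/w_l,$$

and replaces $\lambda$ by the observed loss reduction per unit of $\varepsilon$, if that is smaller.

A variable therefore enters only through its own partial derivative. Under (C2), observations with strong signal near the true boundary can cancel this derivative. A narrower smoothing window limits the cancellation but uses fewer observations. The other remedy is to give those observations less weight. The proposed algorithm balances the two.

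## 3. The reweighted gradient algorithm

### 3.1. Method

Let $K=S'$ and $\psi(t)=tK(t)$. For a current value $b\neq0$, write

$$\beta^*=\zeta b+dv,\qquad T=X^\top b,\qquad Z=X^\top v,$$

where $v$ is a unit vector orthogonal to $b$ and $d\ge0$ is the sine of the angle between $b$ and $\beta^*$. Given a bandwidth $h$ and a weight function $\omega\ge0$, we move along

$$g=y\,K(T/h)\,\omega(X)\,\big(X-Tb/\|b\|_2^2\big).\tag{3}$$

For $\omega=1$, this is the negative gradient of $hS(-yX^\top b/h)$, projected orthogonally to $b$. It satisfies

$$E\,g^\top(\beta^*-b)=h\{A(\omega)-\zeta B(\omega)\},\tag{4}$$

where

$$A(\omega)=h^{-1}E\{|\eta(X)|\,|X^\top\beta^*|\,K(T/h)\omega(X)\},\qquad B(\omega)=E\{y\psi(T/h)\omega(X)\}.$$

The term $A$ is nonnegative. The term $B$ does not involve $\beta^*$ and has an empirical version $\hat B$. We choose $\omega$ to make $|\hat B|$ small while keeping $\omega$ from being small on most of the band $|T|\le h$.

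**Tuning parameters**—With constants $C_1,k_0,c_\kappa$ fixed in Appendix B, let

$$\kappa=c_\kappa(\theta/s)^{\delta/C_1}/\log p,\qquad m=\lceil\kappa^{-C_1}N(s,\theta)\rceil,\qquad\Lambda=\kappa^{-1/k_0}.$$

The algorithm runs in stages with accuracies $r=\kappa,\kappa^2,\ldots$. The bandwidth $h$ and the number $k$ of reweighting rounds are as follows.

- If the first term in (2) attains the minimum for $N(s,r)$, take $k=0$ and $h=(\kappa^2r^{2+\gamma})^{1/(2-a)}$.
- Otherwise take $k=k_0$, with $h=\kappa r/\sqrt s$ if $a<1/2$ and $h=\kappa r$ if $a\ge1/2$.

Set $\tau=r^{1+\gamma}h^a$, $R=3\sqrt{2s}\,r/\kappa$ and $\nu=\kappa^5\tau/R$. Let $\mu=E(yX)$. Conditions (C1) and (C2) give a constant $c_*>0$ with $\mu^\top\beta^*=E|\eta(X)X^\top\beta^*|\ge c_*$.

**Weights**—For a $(p+1)\times(p+1)$ matrix $W$ with upper left $p\times p$ block $W^\circ$, let $q_W(x,t)=(x^\top,t)W(x^\top,t)^\top$. Unless stated otherwise, it is evaluated at $t=x^\top b/h$. Define

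$$\mathcal W=\Big\{W\succeq0:\operatorname{tr}W\le2,\ \sum_{i,j}|W_{ij}|\le s/\kappa^3\Big\},\qquad \mathcal W_b=\Big\{W\in\mathcal W:\operatorname{tr}W^\circ-\frac{b^\top W^\circ b}{\|b\|_2^2}\ge1\Big\}.$$

Start from $\omega_0=1$. For $i=1,\ldots,k$, let $W_i$ minimize $|\hat B(\omega_{i-1}q_W)|$ over $\mathcal W_b$ to within $\kappa\tau$. This is a semidefinite program. Set

$$\omega_i=\omega_{i-1}\min(q_{W_i},\Lambda),\qquad \omega=\sum_{i=0}^k\min\Big\{1,\frac{\kappa^{1/4}\tau}{|\hat B(\omega_i)|}\Big\}\,\omega_i.\tag{5}$$

**Algorithm 1.** Reweighted gradient for the sparse 0–1 loss

*Step 1 (Initialization)* Set $u=0$ and $r=\kappa$.

*Step 2 (One stage)* Draw a block of $m$ new observations, and use it to define $\hat B$ and the average $\hat\mu$ of $yX$. Set $G=0$. For $t=1,\ldots,m$, put

$$b^t_l=u_l+R\sinh(\nu G_l)\Big/\sum_{j=1}^p\cosh(\nu G_j),\qquad l=1,\ldots,p.$$

Draw one further observation, and add to $G$ the first vector $g$ that applies:

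- 2.1. If $\hat\mu^\top b^t\le c_*/2$, take $g=hyX$.
- 2.2. If $\|b^t-u\|_2>6r/\kappa$, take $g=-h(b^t-u)/\|b^t-u\|_2$.
- 2.3. Otherwise take (3) at $b=b^t$, with the weight (5).

After the loop, choose $t$ uniformly. Replace $u$ by $b^t/\|b^t\|_2$, keeping only its $s$ largest entries in absolute value (use $u=0$ if $b^t=0$).

*Step 3 (Iteration)* If $3r\le\theta$, return $\hat\beta=u$. Otherwise replace $r$ by $\kappa r$ and go to Step 2.

**Remark 1 (Connection with earlier algorithms)**—Stationary points of the normalized sigmoid loss are analyzed by Diakonikolas et al. (2020a). For $\gamma=0$, our first bandwidth is essentially that of Li and Zhang (2024). Combining a nonnegative weight function with online learning is due to Diakonikolas et al. (2020b, 2020c), and the latter also use second moments. The update of $b^t$ is that of Kivinen and Warmuth (1997). Stages with hard thresholding follow Zhang et al. (2020), and $\mathcal W$ is the relaxation of d'Aspremont et al. (2007). The new device is (5). Each quadratic factor reduces $|B|$ by a power of $\kappa$ unless $A$ already dominates it. A bounded number of rounds therefore suffices, with no loss in the exponents.

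### 3.2. Statistical properties

We first describe the weights, then give the upper and lower bounds. Throughout, $c$ and $C$ are positive constants that do not depend on $s,p,\theta$ or $\kappa$. The excess misclassification risk of a classifier $f$ is $\mathcal E(f)$, and $\mathcal E(\beta)$ refers to the rule $\operatorname{sign}(X^\top\beta)$. All proofs are in Appendix B.

**Lemma 1**—Assume (C1) and (C2), and suppose a stage starts with $\|u-\beta^*\|_2\le3r/\kappa$. With probability at least $1-C\kappa$ over its initial block, every $b$ that can reach Step 2.3 satisfies:

1. $|B(\omega)|\le C\kappa^{1/4}\tau$.
2. $A(\omega)\ge c\tau$ if $d\ge r$.

By (4), a step makes progress when $b$ is far from the truth and does little harm otherwise.

**Theorem 1**—Fix $a,\gamma,c_0,C_0$ and $\delta>0$. Let $p\ge3$, $s\le p$ and $\theta\in(0,1)$, and assume (C1) and (C2). Given these parameters, Algorithm 1 uses at most

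$$C\,(s/\theta)^\delta(\log p)^{C_1}N(s,\theta)$$

observations, where $C_1$ depends only on $a$ and $\gamma$. Its number of arithmetic operations is polynomial in $p$ and $1/\theta$. With probability at least $0.9$, $\|\hat\beta-\beta^*\|_2\le\theta$ and $\mathcal E(\hat\beta)\le C\theta$.

**Definition 1 (Statistical query algorithm)**—An algorithm with access to $\mathrm{VSTAT}(n)$ adaptively chooses functions $\phi(X,y)\in[0,1]$. For each it receives an arbitrary number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi=E\phi$ (Feldman et al., 2017). This models methods that use $n$ observations through averages.

**Theorem 2**—Fix $a,\gamma\ge0$ and $\delta,D>0$. Suppose $c_0$ is below a constant depending only on $\gamma$. There are $c,\theta_0>0$ such that the following holds for all large $s$. If

$$p\ge s^3,\qquad s^{-D}\le\theta\le\theta_0,\qquad n\le s^{-\delta}N(s,\theta),\tag{6}$$

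then there is a finite family $\{P_v\}$ of models satisfying (C2), with $X\sim N(0,I_p)$, that has two properties.

1. Suppose a $\mathrm{VSTAT}(n)$ algorithm returns, under every $P_v$ and with probability at least $1/2$, a classifier with $\mathcal E(f)\le\theta$ or an estimate with $\|\hat\beta-\beta^*\|_2\le\theta$. Then it needs at least $p^{s^c}$ queries.
2. There is a reference law $P_0$ that such an output distinguishes from $P_v$, using $O(1/\theta)$ further observations. However, let $F$ be any sum of square-integrable functions, each involving at most $s^c$ of the $n$ observations. Then $|E_1F-E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$, where $E_1$ averages over uniformly chosen $v$.

The second part covers all polynomials of degree at most $s^c$. Neither part requires the classifier to be linear or sparse.

**Remark 2**—Let $\varkappa=1+a+\gamma$, and let $b$ be a unit vector at distance $\rho$ from $\beta^*$. By (C1), the two rules disagree with probability at most $C\rho$, and $|X^\top\beta^*|\ge c\rho$ on a part of the disagreement region with probability $c\rho$. Hence (C2) gives $\mathcal E(b)\ge c\rho^\varkappa$. Consider a class of VC dimension $V$ that contains the Bayes rule and has disagreement probability at most $C\mathcal E^{1/\varkappa}$. Empirical 0–1 minimization over it has expected excess risk at most $C(V\log n/n)^{\varkappa/(2\varkappa-1)}$ (Massart and Nédélec, 2006). Here $V=O(s\log p)$, so exhaustive search needs only $N_0$ observations, up to logarithms. Thus (2) exhibits a polynomial gap for every $(a,\gamma)\neq(0,0)$.

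## 4. Application to maximum score estimation

Consider the model

$$y=\operatorname{sign}(X^\top\beta^*+e),$$

where, given $X$, the error $e$ has median zero and a density of at least $c_0/2$ on $[-1,1]$. No other restriction is placed on heteroscedasticity. Then (C2) holds with $(a,\gamma)=(0,1)$.

**Corollary 1**—Consider this model with small $c_0$, over the designs satisfying (C1) for a $C_0$ that admits $N(0,I_p)$. Let $n=\lceil s^\varrho\rceil$ for a fixed $\varrho>1$, with $p\ge s^3$ and $\log p=s^{o(1)}$. Put

$$\theta_n=\min\{(s/n)^{2/7},\ (s^{3/2}/n)^{1/3}\}.$$

For every $\delta>0$ and large $s$, Algorithm 1 attains error $s^\delta\theta_n$ with probability at least $0.9$. No $\mathrm{VSTAT}(n)$ algorithm with polynomially many queries attains error $s^{-\delta}\theta_n$ with probability $1/2$ throughout the model.

The exponent $2/7$ applies for $s<n<s^{9/2}$. Beyond that range the cube root returns, with $s^{3/2}$ in place of $s$.

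**Remark 3**—The difficulty comes from observations whose error is unusually concentrated. If the conditional density is also bounded above, then $|\eta(X)|\le C|X^\top\beta^*|$. Take $k=0$ and $h=\kappa r$. The last term of (B.5) can then be replaced by $C\kappa^{-1}h^3/r=C\kappa^2\tau$, and the proof of Theorem 1 applies with $N_0$ in place of $N$.

## 5. Application to the penalized smoothed 0–1 loss

Tsybakov's condition with exponent $\alpha$ corresponds to $(a,\gamma)=(1/\alpha,0)$. In this case

$$N(s,\theta)=\min\Big\{s\,\theta^{-\frac{2\alpha+4}{2\alpha-1}},\ s^{\min(2,\frac32+\frac1\alpha)}\,\theta^{-\frac{\alpha+2}{\alpha}}\Big\},$$

where the first term is omitted for $\alpha\le1/2$. The first exponent of $1/\theta$ is half that of Li and Zhang (2024), and the second term applies to every $\alpha>0$.

Fabs uses exact sample gradients, so Theorem 2 does not formally cover it. The next result needs no oracle model.

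**Theorem 3**—In the setting of Theorem 2, draw $n$ observations from any $P_v$. Run Fabs with any fixed step size on any differentiable loss that depends on the data only through $(y_i,X_i^\top\beta)_{i\le n}$. Let each weight $w_l>0$ be computed by one common rule from the responses and the $l$th covariate. Break ties by a uniformly random ordering of the variables. Then, for every $n_0$, with probability at least

$$1-s\sqrt{2n_0/(p-s)},$$

the first $n_0$ distinct variables to enter include at most one of the $s$ relevant variables. On the same event, every iterate supported on these variables has excess risk greater than $\theta$.

The theorem covers the smoothed 0–1 loss, smoothed rank losses and the logistic loss, with unit or marginal weights.

**Corollary 2**—Let $(a,\gamma)=(1,0)$, $n=s^2$, $p=s^5$ and $w_l=1$. There are models with Gaussian covariates satisfying (C2) for which, with probability tending to one as $s\to\infty$:

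1. Every global minimizer of (1) with $\lambda=C\sqrt{\log p/n}$, for a large constant $C$, has excess risk $O\{(\log s/s)^{1/4}\}$.
2. Every Fabs iterate for (1) computed before an $(n+1)$th distinct variable enters has excess risk greater than $s^{-1/5}$.

Over this part of the path, the global optimality question of Shi et al. (2018) therefore has a negative answer, and the loss of accuracy is polynomial.

## 6. Discussion

We have identified the sample size at which sparse 0–1 estimation becomes computationally feasible, in the sense of a polynomial-time algorithm and a matching statistical query bound. The first term of (2) is the cost of narrowing the smoothing window until gradients are reliable. The other two are the cost of repairing the gradients with second moments.

The lower bounds concern statistical queries, low-degree tests and Fabs. They do not exclude every polynomial-time algorithm. Theorem 2 requires $p\ge s^3$, and the bounds match in their exponents only. Condition (C1) excludes an intercept and discrete covariates. Algorithm 1 uses the sparsity and noise exponents as inputs. It is designed to establish the rate, and its numerical performance has not been studied.

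## Appendix A. The hard models

Assume (6). Fix an integer $M\ge2$, depending on $a,\gamma,D$, with $N(s,\theta)\le s^{M+1}$. Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density. In this appendix $T$ and $Z$ are standard normal.

The polynomials $\mathrm{He}_j$ are linearly independent on $[-1,1]$. Hence there are bounded functions $D_j$ with $E\{D_j(Z)\mathrm{He}_i(Z)\}=1(i=j)$ for $1\le i,j\le M$. Put

$$e_j(\xi)=\tfrac14E\{\operatorname{sign}(Z+\xi)\mathrm{He}_j(Z)\}.$$

These tend to zero as $\xi\to\infty$. Choose $\xi_0\ge1$ such that $|\sum_{j=1}^Me_j(\xi)D_j|\le1/8$ for all $\xi\ge\xi_0$. Let $\vartheta=C_2\theta$, with $C_2$ large, and take $\theta_0$ so small that $2\xi_0\vartheta\le1$.

Write $X=(T,U)$ with $U\in\mathbb R^{p-1}$. For a set $\mathcal S$ of $s-1$ coordinates of $U$, put

$$v=1_{\mathcal S}/\sqrt{s-1},\qquad Z=U^\top v,\qquad\beta^*=(1,\vartheta v)/\sqrt{1+\vartheta^2}.$$

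Let $h_1=\vartheta^{(2+\gamma)/(2-a)}$ if $a<2$, and $h_1=0$ otherwise. Let $h_0=\max(h_1,\vartheta/\sqrt s)$ if $a\le1/2$, and $h_0=h_1$ otherwise. For $t>0$, write $\xi=t/\vartheta$ and

$$F_t(z)=c_1t^a\operatorname{sign}(z+\xi)\min(\vartheta|z+\xi|,1)^\gamma,\qquad \ell(t)=\frac{E\{ZF_t(Z)\}}{\varphi(0)-\varphi(\xi)},$$

where $c_1\le1/8$ is a small constant depending only on $\gamma$. Define

$$\eta(t,z)=\begin{cases}F_t(z),&0<t\le h_0,\\ F_t(z)+\ell(t)1(-\xi<z<0),&h_0<t\le\xi_0\vartheta,\\ \frac14\operatorname{sign}(z+\xi)-\sum_{j=1}^Me_j(\xi)D_j(z),&t>\xi_0\vartheta,\end{cases}$$

and $\eta(-t,-z)=-\eta(t,z)$. Expand $\eta(t,z)=\sum_{j\ge0}\eta_j(t)\mathrm{He}_j(z)$. Under $P_v$, let $E(y\mid X)=\eta(T,Z)$. Under $P_0$, let $E(y\mid X)=\eta_0(T)$. Put $L_v=dP_v/dP_0$.

Hiding a direction by matching moments follows Diakonikolas et al. (2017). Here the number of matched moments depends on $t$, and it is $0$, $1$ and $M$ in the three ranges.

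**Lemma 2**—If $c_0\le c_1$, these models have the following properties.

1. $|\eta|\le1/2$, and $P_v$ satisfies (C2).
2. $E_0(L_v-1)(L_{v'}-1)=\chi(v^\top v')$ for a nondecreasing function $\chi$ on $[0,1]$ with $\chi(1)\le1$. For integers $0\le l\le s-1$,
$$n\,\chi\{l/(s-1)\}\le C\,l^{M+1}s^{-\delta}\log s.$$
3. A classifier that ignores the coordinates in $\mathcal S$ incurs excess risk at least $2\theta$ on $\Sigma=\{\xi_0\vartheta<T<2\xi_0\vartheta\}$. If $v^\top v'\le1/2$, no classifier has excess risk at most $\theta$ under both $P_v$ and $P_{v'}$.

## Appendix B. Proofs

We first fix the constants of Algorithm 1. In every stage, $\kappa\theta/3\le r\le\kappa$. Put $H=(R/h)^2+s^21(k>0)$. Substituting the three bandwidths gives

$$h\le\kappa r,\qquad\tau\le h/\kappa,\qquad Hh/\tau^2\le\kappa^{-C'}N(s,\theta),\tag{B.1}$$

where $C'$ depends only on $a$ and $\gamma$. To check the middle inequality, note that $h^2/r=\kappa^2\tau$ when $k=0$. When $k>0$ and $a<1/2$, the first term in (2) is not minimal, so $r^{a+\gamma}\le s^{a/2-1}$ and $\tau\le r/s$. In the remaining case $\tau\le r=h/\kappa$. The last inequality follows from

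$$Hh/\tau^2=18\kappa^{-2}sr^{-2\gamma}h^{-1-2a}+1(k>0)s^2r^{-2-2\gamma}h^{1-2a}.$$

Take $C_1=C'+40$. Since $\theta/s\ge\kappa^{C_1/\delta}$, the number of stages is bounded, $m\le\kappa^{-C}$, and $\tau\ge\kappa^{M_0}$ for a fixed integer $M_0$. Take $k_0=3(M_0+1)$. Finally choose $c_\kappa$ small, so that $\kappa$ is below every constant required later. In particular, $\log p$ and $\log m$ are at most $1/\kappa$.

We call a quantity *negligible* if it is $O(\kappa^j)$ for every fixed $j$. We write $P_m$ for the average over a stage's initial block. Note that $\omega_i\le1/\kappa$.

The next lemma is a self-bounding chaining argument of the type used by Srebro et al. (2010).

**Lemma 3**—Let $f_\iota$ and $g_\iota\ge0$ be families of functions with $f_\iota^2+g_\iota^2\le Vg_\iota$. Suppose that for every sample there is a pseudometric $\Delta$ on the indices whose log covering number at each radius $\rho$ is at most $V/\rho^2$. Suppose also that, at the sample points,

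$$|f_\iota-f_{\iota'}|+|g_\iota-g_{\iota'}|\le\Delta(\iota,\iota')(\sqrt{g_\iota}+\sqrt{g_{\iota'}}).$$

Then, with $\bar g=\sup_\iota Eg_\iota$,

$$E\sup_\iota|P_mf_\iota-Ef_\iota|\le C\big\{\log m\sqrt{V\bar g/m}+V\log^2m/m\big\}.$$

### Proof of Lemma 3

Let $\hat g=\sup_\iota P_mg_\iota$. Empirical $L_2$ distances in both families are at most $2\sqrt{\hat g}\,\Delta$, and the $\Delta$-diameter is at most $4\sqrt V$. Symmetrize and truncate Dudley's entropy integral at $\Delta$-radius $\sqrt{V/m}$. This bounds the expected uniform deviation of either family by $C\log m\sqrt{VE\hat g/m}$. The bound includes the base point of the chain, whose average has variance at most $V\bar g/m\le VE\hat g/m$.

For the family $g_\iota$, it follows that $E\hat g\le2\bar g+CV\log^2m/m$. Substituting this into the bound for $f_\iota$ proves the lemma. ∎

Now fix a stage with $\|u-\beta^*\|_2\le3r/\kappa$. Both vectors are $s$-sparse, so $\|u-\beta^*\|_1\le R$. Let

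$$\mathcal B=\{b:\|b-u\|_1\le R,\ \|b-u\|_2\le6r/\kappa,\ \mu^\top b\ge c_*/4\}.$$

Since $\|\mu\|_2\le C$ and $\|u\|_2\le1$, we have $c\le\|b\|_2\le7$ on $\mathcal B$. Hence $|\zeta|\le C$, and $(T,Z)$ satisfies the bounds in (C1) with another constant $C_3$.

**Lemma 4**—With probability at least $1-C\kappa$, $\|\hat\mu-\mu\|_\infty\le c_*/(24\sqrt s)$ and the following holds. For all $b\in\mathcal B$, $i\le k$ and $W_1,\ldots,W_i\in\mathcal W$, the products $\omega_i$ in (5) satisfy

$$|\hat B(\omega_i)-B(\omega_i)|\le\kappa\tau,\qquad|\hat B(\omega_{i-1}q_{W_i})-\hat B(\omega_i)|\le\kappa\tau,\tag{B.2}$$

where the second inequality is for $i\ge1$.

### Proof of Lemma 4

The bound on $\hat\mu$ follows from Bernstein's inequality, because $m\ge s\kappa^{-40}$.

Let $\Gamma=\{\|X\|_\infty\le\kappa^{-2}\}$. Since $mP(\Gamma^c)$ is negligible, we may multiply all functions below by $1_\Gamma$. Except with negligible probability, this leaves the empirical means unchanged. It changes $B(\omega_i)$ by a negligible amount.

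We use Maurey's covering bound. Take $J$ vectors in $\mathbb R^q$ with entries bounded by $D'$, and measure distance by the largest absolute inner product with them. The $\ell_1$ ball of radius $R'$ then has log covering number at most

$$C(R'D'/\rho)^2\log(2J)\log(2q+1).\tag{B.3}$$

Indeed, by Hoeffding's inequality, each point of the ball is within $\rho$ of an average of $C(R'D'/\rho)^2\log(2J)$ signed vertices or zeros. The bound passes to subsets with a change of constant.

*First inequality.* Write $t=X^\top b/h$, and take $f=1_\Gamma y\psi(t)\omega_i$ and $g=1_\Gamma K(t)$. Positive semidefiniteness gives $|\partial_tq_W|\le2\sqrt{2q_W}$. For fixed matrices, $f$, $g$ and their $t$-derivatives are therefore at most $C\kappa^{-1}\sqrt{K(t)}$ in absolute value. Their increments are thus at most

$$C\kappa^{-1}|t-t'|\{\sqrt{K(t)}+\sqrt{K(t')}\}.$$

Here we use the derivative bound when $|t-t'|\le1$, and the bound on the functions otherwise.

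Next change the matrices at fixed $t$. A quadratic in $t$ is bounded by $C(1+t^2)$ times its largest absolute value on $\{0,\pm1\}$, and $(1+t^2)|\psi(t)|\le C\sqrt{K(t)}$. So Lemma 3 applies with

$$\Delta=\kappa^{-2}\max\big\{|X_j^\top(b-b')|/h,\ |q_{W_l}(X_j,t)-q_{W_l'}(X_j,t)|\big\},$$

where the maximum runs over sample points in $\Gamma$, $l\le i$ and $t\in\{0,\pm1\}$. By (B.3), we may take $V=\kappa^{-21}H$. Also $\bar g\le Ch$. By (B.1) and the choice of $m$, the expected uniform deviation is at most $\kappa^4\tau$.

*Second inequality.* Let $\Upsilon(x)$ equal $0$ for $x\le0$, $x^2$ on $[0,1]$, and $2x-1$ for $x\ge1$. Since $q_W\le2X^\top W^\circ X+4t^2$ and $\Lambda\ge8$,

$$|\psi(t)|(q_W-\Lambda)_+\le\Upsilon(X^\top W^\circ X-\Lambda/8)+|\psi(t)|(4t^2-\Lambda/2)_+.$$

The last term is negligible uniformly in $t$. The function $\sqrt\Upsilon$ is 1-Lipschitz, so Lemma 3 applies to $f=g=1_\Gamma\Upsilon(X^\top W^\circ X-\Lambda/8)$ with the same $V$.

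By (C1) and $\operatorname{tr}W\le2$, every fixed moment of $X^\top W^\circ X$ is bounded. Hence $\bar g$ is negligible, and $E\sup P_mg\le\kappa^4\tau$. As $\omega_{i-1}\le1/\kappa$, Markov's inequality gives both parts of (B.2). ∎

**Lemma 5**—If $b\in\mathcal B$, $d\ge r$, $i\le k$ and $W_1,\ldots,W_i\in\mathcal W_b$, then $A(\omega_i)\ge c\tau$.

### Proof of Lemma 5

Let $\Omega=\{|T|\le h,\ 1/(2C_3)\le Z\le1/C_3\}$. Then $P(\Omega)\ge c_2h$ for a constant $c_2$. On $\Omega$, we have $K(T/h)\ge K(1)$ and $X^\top\beta^*\ge d/(2C_3)-Ch\ge cr$. By (C2), $|\eta|\ge ch^ar^\gamma$ on $\Omega$, except on a set of probability at most $c_2h/4$.

For $W\in\mathcal W_b$, the spectral decomposition gives

$$q_W\ge\sum_l\pi_l(X^\top v_l+\zeta_lT)^2,$$

with unit vectors $v_l\perp b$, scalars $\zeta_l$, and weights $\pi_l>0$ of total at least one. If $q_W\le\rho^2/2$, the terms with $|X^\top v_l+\zeta_lT|\le\rho$ carry at least half of the total weight. By (C1), each of these events meets $\{|T|\le h\}$ with probability at most $Ch\rho$. Markov's inequality gives

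$$P(|T|\le h,\ q_W\le\rho^2/2)\le2Ch\rho.\tag{B.4}$$

Choose a constant $\rho\le1$ with $2k_0C\rho\le c_2/4$. On a part of $\Omega$ with probability at least $c_2h/2$, both $|\eta|\ge ch^ar^\gamma$ and $\omega_i\ge(\rho^2/2)^{k_0}$. Integrating over this part gives $A(\omega_i)\ge ch^ar^{1+\gamma}$. ∎

### Proof of Lemma 1

Work on the event of Lemma 4. Every iterate has $\|b\|_1\le6\sqrt s$, so $|(\hat\mu-\mu)^\top b|\le c_*/4$. Any $b$ that reaches Step 2.3 therefore lies in $\mathcal B$. Part 1 follows from (5) and (B.2).

For part 2, let $d\ge r$. Call level $i$ *good* if $|B(\omega_i)|\le\kappa^{1/4}A(\omega_i)$. At a good level, Lemma 5 and (B.2) give $|\hat B(\omega_i)|\le2\kappa^{1/4}A(\omega_i)$. The corresponding term of (5) then contributes at least $\min\{A(\omega_i),\tau/2\}\ge c\tau$ to $A(\omega)$. All other contributions are nonnegative, so it suffices to find one good level.

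*Case $k=0$.* Split $B(1)$ according to whether $|T|\le\kappa^{1/2}|X^\top\beta^*|$. Where this fails, $Z$ lies in an interval of length $2\kappa^{-1/2}|T|/d$. Hence

$$|B(1)|\le\kappa^{1/2}A(1)+\frac{C\kappa^{-1/2}}{hd}\int t^2K(t/h)\,dt\le\kappa^{1/2}A(1)+C\kappa^{-1/2}h^2/r.\tag{B.5}$$

Since $h^2/r=\kappa^2\tau$ and $A(1)\ge c\tau$, level $0$ is good.

*Case $k=k_0$.* Let $\xi=(v^\top,\zeta h/d)^\top$ and $W^*=\xi\xi^\top$, so that $q_{W^*}=(X^\top\beta^*)^2/d^2$. We have

$$dv=(1-\zeta)\beta^*+\zeta(\beta^*-b),\qquad|1-\zeta|\le\|b-\beta^*\|_2/\|b\|_2\le Cr/\kappa,\qquad\|\beta^*-b\|_1\le2R.$$

Thus $\|\xi\|_1\le C\sqrt s/\kappa$. Also $|\zeta h/d|\le C\kappa$, and $v$ is a unit vector orthogonal to $b$. Hence $W^*\in\mathcal W_b$.

On $\{|T|\le h\kappa^{-1/8},\ |Z|\le\kappa^{-1/8}\}$, we have $|T||X^\top\beta^*|/d^2\le2\kappa^{3/4}$. Off this set, the expectation of $|\psi(T/h)|\omega_iq_{W^*}$ is negligible, because $q_{W^*}\le(|Z|+|T|/h)^2$. Therefore

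$$|B(\omega_i\min(q_{W^*},\Lambda))|\le2\kappa^{3/4}A(\omega_i)+\kappa\tau.$$

Apply both inequalities of (B.2) to $W_{i+1}$ and to $W^*$, and use the near optimality of $W_{i+1}$. Together with Lemma 5, this gives

$$|B(\omega_{i+1})|\le2\kappa^{3/4}A(\omega_i)+6\kappa\tau\le3\kappa^{3/4}A(\omega_i).$$

If level $i$ is not good, the right side is at most $\kappa^{1/3}|B(\omega_i)|$. If none of the levels $0,\ldots,k-1$ is good, then $|B(1)|\le1$ implies $|B(\omega_k)|\le\kappa^{k/3}\le\kappa\tau$. Level $k$ is then good by Lemma 5. ∎

### Proof of Theorem 1

Consider a stage with $\|u-\beta^*\|_2\le3r/\kappa$, which holds initially. Condition on an initial block satisfying Lemma 4. Call $b^t$ *accurate* if it reaches Step 2.3 and has $d<r$.

The conditional mean of $g^\top(\beta^*-b^t)$ is at least $hc_*/4$ in Step 2.1 and at least $hr$ in Step 2.2. Together with (4) and Lemma 1, this gives

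$$E\{g^\top(\beta^*-b^t)\mid\text{past}\}\ge\begin{cases}ch\tau,&b^t\text{ not accurate},\\-C\kappa^{1/4}h\tau,&b^t\text{ accurate}.\end{cases}\tag{B.6}$$

Each coordinate of $X-Tb/\|b\|_2^2$ is a linear form of norm at most one in a direction orthogonal to $b$. Moreover, $\omega\le\kappa^{-2}$ and $\nu\le\kappa^5$. So (C1) gives $E(g_l^2e^{\nu|g_l|}\mid\text{past})\le C\kappa^{-4}h$ in Step 2.3. The same bound is immediate in Steps 2.1 and 2.2.

Let $\Phi(G)=\log\sum_l2\cosh(\nu G_l)$, and let $\pi_l$ be probabilities proportional to $\cosh(\nu G_l)$. From $\log x\le x-1$ and $e^x\le1+x+x^2e^{|x|}$,

$$\Phi(G+g)-\Phi(G)\le\frac\nu Rg^\top(b^t-u)+\nu^2\sum_l\pi_lg_l^2e^{\nu|g_l|}.$$

Also $\Phi(0)=\log(2p)$ and $\Phi(G)\ge\nu G^\top(\beta^*-u)/R$. Summing over $t$ and using (B.1),

$$\frac1m\sum_{t=1}^mE\,g^\top(\beta^*-b^t)\le\frac{R\log(2p)}{\nu m}+CR\nu\kappa^{-4}h\le C\kappa h\tau.$$

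By (B.6), a uniformly chosen iterate is accurate with probability at least $1-C\kappa^{1/4}$.

After normalization, an accurate iterate is within $\sqrt2r$ of $\beta^*$ or of $-\beta^*$. The second possibility is excluded by $\mu^\top b^t>0$, $\mu^\top\beta^*\ge c_*$ and $r\le\kappa$. Keeping the $s$ largest entries at most doubles the distance to the $s$-sparse vector $\beta^*$. The new center is therefore within $3r$ of $\beta^*$, which continues the induction.

There are boundedly many stages, each using $2m$ observations. The total failure probability is at most $C\kappa^{1/4}\le0.1$. The excess risk is at most the probability of a wedge of angle $O(\theta)$, which is $O(\theta)$ by (C1).

Finally, each iteration solves at most $k_0$ semidefinite programs to inverse polynomial accuracy. Let $1_l$ be a coordinate vector with $b_l^2\le\|b\|_2^2/3$. The bounded set $\mathcal W_b$ contains a ball of inverse polynomial radius around $1.7\cdot1_l1_l^\top+0.1I/(p+1)$. The ellipsoid method therefore takes polynomially many operations. ∎

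### Proof of Lemma 2

1\. The function $F_t$ is nondecreasing, so $\ell(t)\ge0$. For $t\le\xi_0\vartheta$,

$$\|F_t\|_{L_2}\le c_1t^a\min\{1,C_\gamma\vartheta^\gamma(1+\xi)^\gamma\},\qquad\varphi(0)-\varphi(\xi)\ge c\min(\xi,1)^2.$$

If $\xi\ge1$, this gives $\ell(t)\le Cc_1$ with an absolute constant. If $\xi<1$ and $t>h_1$, it gives $\ell(t)\le C_\gamma'c_1t^{a-2}\vartheta^{2+\gamma}\le C_\gamma'c_1$. So $|\eta|\le1/2$ when $c_1$ is small in terms of $\gamma$.

In all three ranges, $\eta$ has the sign of $t+\vartheta z$, and

$$|\eta|\ge c_1\min(|T|,1)^a\min(|X^\top\beta^*|,1)^\gamma.$$

Condition (C2) follows because $P(|T|<t)\le t$.

2\. We have $L_v-1=y(\eta-\eta_0)/(1+y\eta_0)$. Orthogonality of Hermite polynomials gives

$$\chi(\rho)=\sum_{j\ge1}I_j\rho^j,\qquad I_j=E\frac{\eta_j(T)^2}{1-\eta_0(T)^2},\qquad\sum_{j\ge1}I_j\le1.$$

Let $1\le j\le M$. In the first range, $|\eta_j(t)|\le Ct^a\vartheta^\gamma$. In the third, $\eta_j(t)=0$. In the second, $\eta_1(t)=0$ by the definition of $\ell$, and

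$$|\eta_j(t)|\le Ct^a\vartheta^\gamma+C\ell(t)\min(\xi,1)\le Ct^{a-1}\vartheta^{1+\gamma}.$$

Consequently,

$$I_1\le Ch_0^{1+2a}\vartheta^{2\gamma},\qquad I_j\le Ch_0^{1+2a}\vartheta^{2\gamma}+C\vartheta^{2+2\gamma}\int_{h_0}^{\xi_0\vartheta}t^{2a-2}dt\quad(2\le j\le M).$$

By (2) and the choice of $h_0$, we have $h_0^{1+2a}\vartheta^{2\gamma}/s\le1/N(s,\vartheta)$. If $a>1/2$, the integral is at most $C\vartheta^{2a-1}$. If $a\le1/2$, it is at most $Ch_0^{2a-1}\log s$, and $\vartheta^2\le sh_0^2$. In both cases,

$$I_1/s+\sum_{j=2}^MI_j/s^2+s^{-M-1}\le C\log s/N(s,\theta).$$

The stated bound follows from (6).

3\. We have $P(\Sigma)\ge c\vartheta$, and $|\eta|\ge1/8$ on $\Sigma$. On this event, given the coordinates outside $\mathcal S$, each Bayes label has probability at least $P(Z<-2\xi_0)$. A classifier that ignores $\mathcal S$ thus incurs excess risk at least $c\vartheta$ on $\Sigma$.

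If $v^\top v'\le1/2$, then $P(U^\top v<-2\xi_0,\ U^\top v'>0)\ge c$. The two Bayes rules disagree on the intersection of this event with $\Sigma$. Hence the two excess risks of any classifier sum to at least $c\vartheta$. These constants do not depend on $C_2$, so a large $C_2$ proves both claims. ∎

### Proof of Theorem 2

We may assume $\delta\le1$. Let $l_0=\lfloor s^{\delta/(2M+2)}\rfloor$. The overlap $l$ of a fixed support with a uniformly random one satisfies

$$P(l\ge j)\le(s^2/p)^j\le p^{-j/3}.\tag{B.7}$$

1\. We use the correlation argument of Feldman et al. (2017). By (B.7), greedy selection gives a family $\mathcal V$ of at least $p^{(l_0+1)/3}$ supports with pairwise overlaps at most $l_0$. By Lemma 2, distinct members have $\chi(v^\top v')\le1/(4n)$ for large $s$.

Fix a query $\phi$, and write $\pi_v=E_v\phi$ and $\pi_0=E_0\phi$. Suppose $\pi_0$ is not a valid answer under $P_v$, and put $x=|\pi_v-\pi_0|$. Then

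$$\operatorname{Var}_0\phi\le\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+x<2nx^2.$$

Suppose this happens for $j$ members of $\mathcal V$, with the same sign of $\pi_v-\pi_0$. Average the identity $\pi_v-\pi_0=E_0(\phi-\pi_0)(L_v-1)$ over them. The Cauchy–Schwarz inequality gives $1/(2n)<1/(4n)+1/j$, so $j<4n$. Thus $\pi_0$ is a valid answer for all but $8n$ members.

Let the oracle answer $\pi_0$ whenever it may, and fix the randomness of an algorithm making $Q$ queries. Its output is the same for all but $8nQ$ members of $\mathcal V$. By Lemma 2, this output has excess risk at most $\theta$ for at most one member. The average success probability is therefore at most $(8nQ+1)/|\mathcal V|$. Since $n\le s^{M+1}$, success probability $1/2$ requires $Q\ge p^{s^c}$.

Under a Gaussian design, $\|\hat\beta-\beta^*\|_2\le\theta$ implies $\mathcal E(\hat\beta)\le\theta/2$. So the bound also covers estimation.

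2\. The Bayes rule of $P_0$ depends only on $T$, and it has the same error on $\Sigma$ under $P_0$ and $P_v$. By Lemma 2, a classifier with excess risk at most $\theta$ under $P_v$ improves on this error by at least $\theta$. Under $P_0$, no classifier improves on it. Since $P(\Sigma)\le C\theta$, counting errors in $\Sigma$ among $O(1/\theta)$ new observations distinguishes the two cases.

The statistics $F$ are those of samplewise degree at most $s^c\le l_0$ (Brennan et al., 2021). Expand the likelihood ratio of the sample as the average over $v$ of $\prod_i\{1+(L_v-1)(X_i,y_i)\}$. Its projection onto the centered statistics of samplewise degree at most $l_0$ has squared norm

$$\sum_{j=1}^{l_0}\binom njE\chi(v^\top v')^j,$$

where $v$ and $v'$ are independent and uniform. By (B.7), $El^q\le(Cq)^q$. Lemma 2 then bounds the $j$th term by $(Cl_0^{M+1}s^{-\delta}\log s)^j$. The sum is $o(1)$, and the Cauchy–Schwarz inequality completes the proof. ∎

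### Proof of Corollary 1

We check that each $P_v$ with $(a,\gamma)=(0,1)$ belongs to the model. Given $X$, choose a symmetric error density with mass $|\eta|/2$ on $[0,|X^\top\beta^*|]$. Since $c_0\min(|X^\top\beta^*|,1)\le|\eta|\le1/2$, it can be taken to be at least $c_0/2$ on $[-1,1]$. This error law produces the regression function $\eta$.

We have $N(s,\theta_n)=n$, and multiplying $\theta$ by $x>1$ divides $N(s,\theta)$ by at least $x^3$. Both claims now follow from Theorems 1 and 2, applied with a sufficiently small slack exponent. ∎

### Proof of Theorem 3

For $l\in\mathcal S$, delete the columns in $\mathcal S\setminus\{l\}$ and run Fabs on the remaining data. Let $\mathcal F_l$ be the event that $l$ is among the first $n_0$ distinct variables to enter this run.

Deleting columns that have not yet been selected changes no step of Fabs. So if $l$ is the first member of $\mathcal S$ to enter the full run, and it is among the first $n_0$ variables, then $\mathcal F_l$ occurs.

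Under $P_0$, the $p-s+1$ remaining columns of $U$ are exchangeable given the responses and $T$. Hence $P_0(\mathcal F_l)\le n_0/(p-s)$.

Since $E\{\mathrm{He}_j(Z)\mid U_l\}=v_l^j\mathrm{He}_j(U_l)$, the likelihood ratio of one reduced observation has variance $\chi\{1/(s-1)\}$ under $P_0$. By Lemma 2, the likelihood ratio of the reduced sample has second moment at most $2$. Therefore

$$P_v(\mathcal F_l)\le\sqrt{2n_0/(p-s)}.$$

A union bound over $l\in\mathcal S$ proves the first claim. The second follows from part 3 of Lemma 2. ∎

### Proof of Corollary 2

Take $\theta=s^{-1/5}$. Then $N(s,\theta)=s^{11/5}$, and (6) holds with $\delta=1/5$. Theorem 3 with $n_0=n$ gives part 2.

For part 1, the contraction inequality gives

$$E\sup_{\|\beta\|_1\le j}|L(\beta)-EL(\beta)|\le Cj\sqrt{\log p/n}.$$

Apply the bounded differences inequality for each integer $j\le\sqrt n$ and take a union bound. With probability tending to one, $|L(\beta)-EL(\beta)|\le\lambda(1+\|\beta\|_1)$ whenever $\|\beta\|_1\le\sqrt n$. Every global minimizer $\hat\beta$ lies in this set, since $\lambda\|\hat\beta\|_1\le L(0)=1/2$.

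The difference between $EL(\beta)$ and the Bayes risk equals $E[|\eta|S\{-\operatorname{sign}(\eta)X^\top\beta\}]$. This is at least $\mathcal E(\beta)/2$ for every $\beta$, and at most $C/x$ at $\beta=x\beta^*$. Comparing the objective at $\hat\beta$ and at $x\beta^*$, with $x=(\lambda\sqrt s)^{-1/2}$, gives

$$\mathcal E(\hat\beta)/2\le C/x+2\lambda x\sqrt s+2\lambda\le C(s\log p/n)^{1/4}.\qquad∎$$
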